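\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bQ}{\overline{Q}}
\newcommand{\cphi}{\overline{\varphi}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\Bin}{\operatorname{Bin}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Berry--Esseen bounds and the critical time horizon for a distributed particle filter with local exchange}
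\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heine and Whiteley proved a central limit theorem, at a fixed time $n$, for particle filters in which $N=Mm$ particles, in $m$ groups of size $M$, interact through a banded periodic matrix. We strengthen it in two ways. At a fixed time, for bounded positive likelihoods, we remove the band and periodicity assumptions and obtain the rate $N^{-1/2}$ uniformly over all doubly stochastic matrices. The rate holds for smooth functions of the error and, if the matrix entries stay away from one and the test function is non-degenerate, in Kolmogorov distance. We then let $n$ grow in the local exchange filter, where each group passes $\theta$ particles to a neighbour. Assume strong mixing, an averaging condition on the observations, a non-degenerate test function, and $\log M=o(\log m)$. The theorem then remains true, with the same variance formula, up to times of order $\theta(M-\theta)\log m$, and is false afterwards. For $M\to\infty$ we compute the critical constant. In particular, if $\theta$ and $M-\theta$ both diverge, the critical time is $3\theta(M-\theta)\log m/(2c^2)$, where $c$ is a constant of the model. At that time the asymptotic variance is $m^{3/8+o(1)}$. The proof represents the weights as a directed polymer.
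\end{abstract}

\begin{keyword}
particle filter \sep local exchange \sep central limit theorem \sep Berry--Esseen bound \sep directed polymer \sep Lyapunov exponent
\MSC[2020] 60F05 \sep 60G35 \sep 65C35
\end{keyword}

\end{frontmatter}

\section{Introduction}

A particle filter \cite{GSS} approximates the conditional laws of a hidden Markov model by a weighted sample, which is resampled and moved each time an observation arrives. When all particles are resampled together, the fluctuations of the error are well understood. There are central limit theorems (CLTs) \cite{DM}, Berry--Esseen bounds \cite{DMT}, and limit theorems in which time grows with the sample size \cite{BDD}.

Joint resampling is expensive on distributed hardware. Boli\'c et al.\ \cite{BDH} proposed to place $m$ groups of $M$ particles on a ring. At each step every group hands $\theta$ particles to a neighbour and then resamples on its own. Following Heine and Whiteley \cite{HW}, we call this the local exchange particle filter (LEPF). It is an instance of the $\alpha$SMC algorithm of Whiteley, Lee and Heine \cite{WLH}, in which a stochastic matrix $\alpha$ prescribes which particles interact.

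Less is known in this setting. M\'iguez and V\'azquez \cite{MV} obtained time-uniform error bounds under a hypothesis on the weights. The main theorem of \cite{HW} is a CLT for banded, periodic, doubly stochastic $\alpha$, with $M$ and the time $n$ fixed and $m\to\infty$. Sen and Thiery \cite{ST} proved a fixed-time CLT for sparse matrices redrawn at random at each step, and time-uniform bounds for matrices with a large spectral gap. Neither CLT comes with a rate, and neither allows $n$ to grow. The second restriction matters for the LEPF. Its asymptotic variance $\sigma_n^2$ can grow exponentially in $n$ \cite{HW}, so one needs to know for how long the normal approximation can be trusted.

Our results, stated precisely below, are arranged as follows. Section \ref{sec:framework} sets up the algorithm and recalls the theorem of \cite{HW}. Section \ref{sec:fixed} treats a fixed time and bounded positive likelihoods. Theorem \ref{thm:fixed} gives a normal approximation at rate $N^{-1/2}$, uniformly over all sequences of doubly stochastic matrices, and it contains the CLT of \cite{HW}. The bound is for smooth functions in general. It is in Kolmogorov distance when the matrix entries stay away from one and the test function is non-degenerate.

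Section \ref{sec:growing} contains our main result, Theorem \ref{thm:main}, in which $n$, $M$ and $\theta$ may all depend on $m$. We assume strong mixing, an averaging condition on the observations, a non-degenerate test function, and $\log M=o(\log m)$. The CLT for the LEPF holds when $n$ is below a constant multiple of $\theta(M-\theta)\log m$. Above another such multiple, the error divided by $\sigma_n/\sqrt N$ tends to zero in probability. When $M\to\infty$ and $\min(\theta,M-\theta)$ has a finite or infinite limit, the two constants coincide and are explicit. The proof rests on growth rates for non-integer moments of the weights, which we obtain in Section \ref{sec:moments}. Section \ref{sec:discussion} draws consequences for the choice of $M$ and $\theta$.

Several ingredients come from elsewhere. The martingale decomposition is from \cite{WLH}. Our formula for four colliding chains extends the two-chain formula of \cite{HW}, which builds on \cite{CDG}. Normal approximation one generation at a time is the strategy of \cite{DMT}. That a CLT for a sum of exponentially large terms breaks down at a point determined by their moment growth is known for independent terms \cite{BBM} and for the parabolic Anderson model \cite{CM,KY}. Our polymer limit uses the chaos method of \cite{AKQ}, and the moment exponents of the limiting polymers are due to \cite{DT,GL,Jan}. The main new step links these objects to the particle filter, whose dynamics are nonlinear. A change of variable turns the weights into a polymer driven by martingale differences. We compare it with a polymer in an independent environment, uniformly over the initial state.

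\subsection*{Notation}
We write $[N]=\{1,\dots,N\}$, $\one$ for the constant function, $\|h\|$ for the supremum norm, $\osc(h)$ for the oscillation, and $\|\cdot\|_p$ for the $L^p(\P)$ norm. All test functions are bounded and measurable, and $\Var_\eta(h)=\eta(h^2)-\eta(h)^2$. The standard normal distribution function is $\Phi$, and $\normal(x,v)(F)$ is the integral of $F$ against the normal law with mean $x$ and variance $v\ge0$. Constants $C$ may change from line to line.

\section{Filtering framework and the LEPF}\label{sec:framework}

Consider a Markov chain on a Polish space, with initial law $\pi_0$ and kernel $f$. Fix a sequence of observations, and let $g_n$ be the likelihood of the $n$th one.

\begin{assumption}\label{ass:g}
Each $g_n$ is measurable, bounded and strictly positive.
\end{assumption}

This assumption is in force throughout. Put $Q_n(x,dy)=g_{n-1}(x)f(x,dy)$ and $\gamma_n=\pi_0Q_1\cdots Q_n$. The prediction filter is $\pi_n=\gamma_n/\gamma_n(\one)$. With $\bQ_n=Q_n/\pi_{n-1}(g_{n-1})$ and $\bQ_{l,n}=\bQ_{l+1}\cdots\bQ_n$, where $\bQ_{n,n}$ is the identity, we have $\pi_l\bQ_{l,n}=\pi_n$.

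Let $\alpha_1,\alpha_2,\dots$ be deterministic doubly stochastic $N\times N$ matrices. The $\alpha$SMC algorithm starts from $W_0^i=1$ and independent $\zeta_0^i\sim\pi_0$. For $n\ge1$ it sets
\[
W_n^i=\sum_j\alpha_n^{ij}W_{n-1}^jg_{n-1}(\zeta_{n-1}^j),\qquad
\zeta_n^i\sim\frac1{W_n^i}\sum_j\alpha_n^{ij}W_{n-1}^jQ_n(\zeta_{n-1}^j,\cdot).
\]
The $\zeta_n^i$ are independent given the $\sigma$-algebra $\F_{n-1}$ of the past, with $\F_{-1}$ trivial. The output is $\pi_n^N=\sum_iW_n^i\delta_{\zeta_n^i}/\sum_iW_n^i$. We fix a test function $\varphi$ and write
\[
\Delta_n^N=\pi_n^N(\varphi)-\pi_n(\varphi),\qquad \cphi=\varphi-\pi_n(\varphi).
\]

For the LEPF, $N=Mm$ with $M\ge2$, and $\theta\in[M-1]$. Particle $i$ belongs to group $\langle i\rangle=\lceil i/M\rceil$. With indices read modulo $N$, every $\alpha_n$ equals
\begin{equation}\label{eq:lepf}
\alpha^{ij}=M^{-1}\ind[\langle j-\theta\rangle=\langle i\rangle].
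\end{equation}
Thus group $x$ resamples from $M-\theta$ of its own particles and $\theta$ particles of group $x+1$. The choice $\theta=0$ would give $m$ independent bootstrap filters.

We shall work with the normalised quantities
\[
w_n^i=\frac{W_n^i}{\gamma_n(\one)},\quad \mu_n^i=w_n^i\delta_{\zeta_n^i},\quad
\nu_0^i=\pi_0,\quad \nu_n^i=\sum_j\alpha_n^{ij}\mu_{n-1}^j\bQ_n,\quad \eta_n^i=\frac{\nu_n^i}{w_n^i}.
\]
Given $\F_{n-1}$, the law of $\zeta_n^i$ is $\eta_n^i$ and the mean of $\mu_n^i$ is $\nu_n^i$. By induction $\E\mu_n^i=\pi_n$, and in particular $\E w_n^i=1$. Since the columns of each $\alpha_l$ sum to one, telescoping gives
\begin{equation}\label{eq:mart}
S_n(h):=\frac1{\sqrt N}\sum_i\big(\mu_n^i(h)-\pi_n(h)\big)
=\frac1{\sqrt N}\sum_{l=0}^n\sum_i(\mu_l^i-\nu_l^i)(\bQ_{l,n}h).
\end{equation}
The conditional variance of generation $l$ in this sum is
\begin{equation}\label{eq:V}
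V_l(h)=\frac1N\sum_i(w_l^i)^2\Var_{\eta_l^i}(\bQ_{l,n}h).
\end{equation}
Finally,
\begin{equation}\label{eq:ratio}
\sqrt N\Delta_n^N=\frac{S_n(\cphi)}{1+N^{-1/2}S_n(\one)},\qquad
\sigma_{n,N}^2:=\E S_n(\cphi)^2=\sum_{l=0}^n\E V_l(\cphi).
\end{equation}

Heine and Whiteley take a single doubly stochastic matrix $\alpha$ for each $N=Mm$. They require it to have bounded band width, to be invariant under index shifts by $M$, and to agree locally with a fixed infinite matrix. For fixed $n$ and $M$ they prove that $\sigma_{n,N}^2$ converges to a limit $\sigma_n^2$, expressed through two colliding Markov chains \cite[Proposition 3]{HW}. When this limit is positive, they prove that $\sqrt N\Delta_n^N$ converges in law to $\normal(0,\sigma_n^2)$ \cite[Theorem 1]{HW}.

\section{Central limit theorem at a fixed time}\label{sec:fixed}

\subsection{Statement of the result}

\begin{theorem}\label{thm:fixed}
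Suppose that Assumption \ref{ass:g} holds, and fix $n$ and $\varphi$.

\emph{(a)} There is a constant $C$ such that, for all $N$, all doubly stochastic $\alpha_1,\dots,\alpha_n$ and all $F\in C^3(\R)$ whose first three derivatives are bounded,
\[
\big|\E F(\sqrt N\Delta_n^N)-\normal(0,\sigma_{n,N}^2)(F)\big|\le\frac C{\sqrt N}\max_{1\le j\le3}\|F^{(j)}\|.
\]

\emph{(b)} Suppose that $\Var_{\pi_n}(\varphi)>0$, and let $\bar\alpha<1$. There is a constant $C$ such that, for all $N$ and all doubly stochastic $\alpha_1,\dots,\alpha_n$ with entries at most $\bar\alpha$,
\[
\sup_x\big|\P(\sqrt N\Delta_n^N\le x\sigma_{n,N})-\Phi(x)\big|\le\frac C{\sqrt N}.
\]
\end{theorem}

\begin{remark}
By (a), a CLT holds along every sequence on which $\sigma_{n,N}$ converges. This includes \cite[Theorem 1]{HW}. Part (b) applies to the LEPF with $\bar\alpha=1/2$, uniformly in $M$ and $\theta$. Its rate cannot be improved: if each $g_n$ is constant, $f(x,\cdot)=\pi_0$ and $\varphi$ is an indicator, then $N\pi_n^N(\varphi)$ is binomial for every choice of matrices.
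\end{remark}

\subsection{Martingale array and proof of Theorem \ref{thm:fixed}}

We need a normal approximation for martingales made of conditionally independent generations. It is proved in the Appendix.

\begin{lemma}\label{lem:layers}
For $0\le l\le n$, let $(Y_l^i)_{i\in[N]}$ be $\F_l$-measurable variables bounded by $b$, which are independent and centred given $\F_{l-1}$. Put
\begin{gather*}
S=\sum_{l,i}Y_l^i,\qquad V_l=\sum_i\E[(Y_l^i)^2\mid\F_{l-1}],\qquad v_l=\E V_l,\\
v=\sum_lv_l,\qquad D=\sum_l\E|V_l-v_l|.
\end{gather*}
Then, with an absolute constant $C$,

\emph{(i)} $|\E F(S)-\normal(0,v)(F)|\le C(bv\|F'''\|+D\|F''\|)$ for $F$ as in Theorem \ref{thm:fixed};

\emph{(ii)} $\sup_y|\P(S\le y)-\Phi(y/\sqrt v)|\le C(bv\,v_n^{-3/2}+D/v_n)$ if $v_n>0$.
\end{lemma}

The next proposition, proved in Section \ref{sec:four}, replaces the band assumption. Let $B=\prod_{l<n}\|g_l\|/\pi_l(g_l)$.

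\begin{proposition}\label{prop:four}
For $l\le n$ we have $\Var V_l(h)\le16\,lB^4\|h\|^4/N$. If all matrix entries are at most $\bar\alpha$, then $\E V_n(h)\ge(1-\bar\alpha)^n\Var_{\pi_n}(h)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Apply Lemma \ref{lem:layers} to \eqref{eq:mart}, for functions with $\|h\|\le1+2\osc(\varphi)$. Since $w_l^i\|\bQ_{l,n}h\|\le B\|h\|$, we have $b\le CN^{-1/2}$ and $v=\|S_n(h)\|_2^2\le C$. Proposition \ref{prop:four} gives $D\le CN^{-1/2}$.

(a) Lemma \ref{lem:layers}(i) gives the claim with $S_n(\cphi)$ in place of $\sqrt N\Delta_n^N$. By \eqref{eq:ratio},
\[
\sqrt N\Delta_n^N-S_n(\cphi)=-\Delta_n^NS_n(\one).
\]
As $|\Delta_n^N|\le\osc(\varphi)$, this shows first that $\|\Delta_n^N\|_2\le CN^{-1/2}$. The Cauchy--Schwarz inequality then bounds the $L^1$ norm of the right side by $CN^{-1/2}$.

(b) We estimate $\P(\sqrt N\Delta_n^N\le y)-\Phi(y/\sigma_{n,N})$. If $|y|>\sqrt N\osc(\varphi)$, the probability equals $\ind[y>0]$, and Chebyshev's inequality bounds the difference by $C/N$. Otherwise put $h_y=\cphi-y/\sqrt N$. Clearing the denominator in \eqref{eq:ratio} gives
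\[
\{\sqrt N\Delta_n^N\le y\}=\{S_n(h_y)\le y\}.
\]
Let $s_y=\|S_n(h_y)\|_2$. Because $\Var_{\pi_n}(h_y)=\Var_{\pi_n}(\varphi)$, Proposition \ref{prop:four} gives $\E V_n(h_y)\ge1/C$. Hence $s_y$ and $\sigma_{n,N}=s_0$ lie in $[1/C,C]$, and Lemma \ref{lem:layers}(ii) gives
\[
|\P(S_n(h_y)\le y)-\Phi(y/s_y)|\le CN^{-1/2}.
\]
By linearity of $S_n$, $|s_y-s_0|\le C|y|N^{-1/2}$. Therefore
\[
|\Phi(y/s_y)-\Phi(y/s_0)|\le Cy^2e^{-y^2/C}N^{-1/2}\le CN^{-1/2}.\qedhere
\]
\end{proof}

\subsection{Concentration of the conditional variance}\label{sec:four}

\begin{proof}[Proof of Proposition \ref{prop:four}]
Fix indices $i_1,\dots,i_d$. Let $I^1,\dots,I^d$ be independent chains running backwards from $I_l^a=i_a$, with $\P(I_{r-1}^a=j\mid I_r^a=i)=\alpha_r^{ij}$. For a function $F$ of $d$ variables, let $\C_rF$ be obtained by replacing each $x_a$ by $x_{a'}$, where $a'$ is the least index with $I_r^{a'}=I_r^a$. We claim that
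\begin{equation}\label{eq:lines}
\E\big[(\nu_l^{i_1}\otimes\cdots\otimes\nu_l^{i_d})(F)\big]
=\E\big[\pi_0^{\otimes d}\C_0\bQ_1^{\otimes d}\C_1\cdots\C_{l-1}\bQ_l^{\otimes d}F\big].
\end{equation}
To see this, expand each $\nu_l^{i_a}$ in terms of the $\mu_{l-1}^j$ and condition on $\F_{l-2}$. Distinct indices $j$ contribute independently. An index that occurs $e$ times contributes $(w_{l-1}^j)^e\eta_{l-1}^j=\nu_{l-1}^j(\one)^{e-1}\nu_{l-1}^j$, carried by the diagonal of those $e$ coordinates. This is the effect of $\C_{l-1}$, and \eqref{eq:lines} follows by induction.

Write $NV_l(h)=\sum_iU_i$, where $U_i=(\nu_l^i)^{\otimes2}(F)$ and
\[
F(x,y)=\tfrac12\big(\bQ_{l,n}h(x)-\bQ_{l,n}h(y)\big)^2.
\]
Use four chains started from $(i,i,j,j)$. Formula \eqref{eq:lines} expresses $\E U_iU_j$ as the mean of a four-chain integrand. It also expresses $\E U_i\,\E U_j$ as the mean of the product of the two-chain integrands of $(I^1,I^2)$ and $(I^3,I^4)$. Both random quantities lie in $[0,4B^4\|h\|^4]$. They are equal unless a chain of the first pair meets a chain of the second at some time $r<l$.

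Products of doubly stochastic matrices are doubly stochastic. So the probability that two specified chains, started from $i$ and $j$, meet at time $r$ sums over $j$ to one. There are four pairs and $l$ times, which gives
\[
\sum_j|\operatorname{Cov}(U_i,U_j)|\le16\,lB^4\|h\|^4.
\]
This proves the first claim.

For the second, take $l=n$ and $d=2$. From any two positions, the chains land on the same index with probability at most $\bar\alpha$. They therefore avoid each other at times $n-1,\dots,0$ with probability at least $(1-\bar\alpha)^n$. On that event the integrand is $\pi_n^{\otimes2}(F)=\Var_{\pi_n}(h)$, and it is always non-negative.
\end{proof}

\section{Central limit theorem over a growing horizon}\label{sec:growing}

From now on we consider the LEPF, and put
\[
\tau=\theta(M-\theta),\qquad\text{so that}\quad M/2\le\tau\le M^2/4.
\]
Constants may depend on the model, the observations and $\varphi$, but never on $M$, $\theta$, $m$ or $n$.

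\subsection{Hypotheses and statement of the main result}

Our first hypothesis is the strong mixing condition used in \cite[Section 4]{HW}.

\begin{assumption}\label{ass:mix}
There are finite $\delta,\epsilon$ such that $g_n(x)\le\delta g_n(y)$ and $f(x,\cdot)\le\epsilon f(y,\cdot)$ for all $n,x,y$.
\end{assumption}

Put $\kappa=\delta\epsilon$. It is standard \cite[Section 4.3]{DM} that, for some $\rho\in(0,1)$,
\begin{equation}\label{eq:forget}
\kappa^{-1}\le\bQ_{l,n}\one\le\kappa,\qquad
\|\bQ_{l,n}h\|\le C\rho^{n-l}\|h\|\quad\text{if }\pi_n(h)=0.
\end{equation}
Indeed, $\bQ_{l,n}h/\bQ_{l,n}\one$ is the image of $h$ under $n-l$ Markov kernels with Dobrushin coefficients at most $1-\epsilon^{-2}$, and it has mean zero under the law $(\bQ_{l,n}\one)\,d\pi_l$. Also, any two mixtures $\eta,\eta'$ of the laws $f(x,\cdot)$ satisfy $\eta'\le\epsilon\eta$, so that
\begin{equation}\label{eq:varcomp}
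\Var_\eta(h)\ge\epsilon^{-1}\Var_{\eta'}(h).
\end{equation}

Applying \eqref{eq:forget} to $\bQ_{n,r}(\bQ_{r,r'}\one-\one)$ shows that $\bQ_{n,r}\one$ converges uniformly as $r\to\infty$. Its limit $\psi_n$ satisfies
\[
\psi_n=\bQ_{n+1}\psi_{n+1},\qquad\pi_n(\psi_n)=1,\qquad\kappa^{-1}\le\psi_n\le\kappa.
\]
Let $c_n=\Var_{\pi_n}(\psi_n)$. These numbers also govern the normalising constant estimate of the standard particle filter over long horizons \cite{BDD}.

\begin{assumption}\label{ass:avg}
There is $c>0$ such that
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\frac1n\sum_{s<n}\Big|\frac1L\sum_{l=s}^{s+L-1}c_l-c\Big|=0.
\]
\end{assumption}

\begin{remark}
Since $c_n$ is bounded, the assumption implies $n^{-1}\sum_{l<n}c_l\to c$. In the model of \cite[Section 5]{HW}, where $f(x,\cdot)=\pi_0$ and $g_n=g$, it holds with $c_n=c=\pi_0(g^2)/\pi_0(g)^2-1$ whenever this number is positive. For stationary ergodic observations satisfying Assumption \ref{ass:mix}, forgetting shows that $c_n$ is within $o(1)$ of a bounded stationary ergodic sequence. Assumption \ref{ass:avg} then holds almost surely by the ergodic theorem, provided the mean of that sequence is positive.
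\end{remark}

For $p\ge1$ and integers $k\ge1$, define
\begin{equation}\label{eq:Lambda}
\Lambda_\infty(p)=\frac{c^2(p^3-p)}{24},\qquad
\Lambda_k(p)=kp\Big[c\Big(\lambda_p+\frac{p-1}2\Big)-k\Big],
\end{equation}
where $\lambda_p>0$ solves $\Gamma(\lambda_p+p)/\Gamma(\lambda_p)=(k/c)^p$. The left side increases from $0$ to $\infty$ with positive derivative, so $\lambda_p$ is unique and smooth in $p$. Set
\[
H_k=2\Lambda_k'(2)-\Lambda_k(2),\qquad k\in\{1,2,\dots,\infty\}.
\]
Then $\Lambda_\infty(2)=c^2/4$ and $H_\infty=2c^2/3$. For finite $k$, with $\lambda=\lambda_2=\sqrt{1/4+k^2/c^2}-1/2$ and $\Psi=\Gamma'/\Gamma$,
\begin{align*}
\Lambda_k(2)&=k\big(\sqrt{c^2+4k^2}-2k\big),\\
H_k&=2kc\Big(1+\frac{2\lambda(\lambda+1)}{2\lambda+1}\Big[\log\frac kc-\Psi(\lambda+2)\Big]\Big).
\end{align*}
We show below that $H_k>0$.

In the theorem, $\sigma_n^2$ is the asymptotic variance of \cite{HW}, evaluated at the current values of $n$, $M$ and $\theta$.

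\begin{theorem}\label{thm:main}
Consider the LEPF under Assumptions \ref{ass:g}--\ref{ass:avg}, with $\Var_{\pi_1}(\varphi)>0$. Let $m\to\infty$, and let $n\ge1$, $M\ge2$ and $\theta\in[M-1]$ depend on $m$, subject to $\log M=o(\log m)$. Put
\[
t_m=\frac n{\theta(M-\theta)\log m}.
\]

\emph{(a)} There are constants $0<t_-\le t_+<\infty$, the same for all such sequences, for which
\begin{align}
\limsup t_m<t_-\quad&\Longrightarrow\quad\sqrt N\Delta_n^N/\sigma_n\xrightarrow{\ \mathrm d\ }\normal(0,1),\label{eq:below}\\
\liminf t_m>t_+\quad&\Longrightarrow\quad\sqrt N\Delta_n^N/\sigma_n\xrightarrow{\ \P\ }0.\label{eq:above}
\end{align}

\emph{(b)} If $M\to\infty$ and $\min(\theta,M-\theta)\to k\in\{1,2,\dots,\infty\}$, then \eqref{eq:below} and \eqref{eq:above} hold with $t_-=t_+=1/H_k$. For $k=\infty$ this value is $3/(2c^2)$.
\end{theorem}

\subsection{Proof of the main result}

Generate each particle from its own independent uniform variable. The state of group $x$ up to time $n$ is then a function of the variables attached to groups $x,\dots,x+n$. This has two consequences.
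\begin{itemize}
\item Joining groups at cyclic distance at most $n$ gives a dependency graph of degree at most $2n$. That is, two sets of groups with no edge between them are independent.
\item If $m>n$, the law of $(w_l^i,\eta_l^i)_{l\le n}$ depends on neither $i$ nor $m$. It is the same as in the system indexed by $\Z$, with matrix \eqref{eq:lepf}. In particular $\sigma_{n,N}^2=\sigma_n^2$.
\end{itemize}
Write $w_n$ for a weight of the system on $\Z$. The following proposition is proved in Section \ref{sec:moments}.

\begin{proposition}\label{prop:moments}
Under Assumptions \ref{ass:g}--\ref{ass:avg} the following hold for $n\ge1$.

\emph{(i)} If $\Var_{\pi_1}(\varphi)>0$, then $C^{-1}\|w_n\|_2^2\le\sigma_n^2\le C\|w_n\|_2^2$.

\emph{(ii)} $C^{-1}e^{n/(C\tau)}\le\|w_n\|_2\le\|w_n\|_4\le Ce^{Cn/\tau}$.

\emph{(iii)} If $M\to\infty$, $\min(\theta,M-\theta)\to k$ and $n/\tau\to\infty$, then
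\[
\frac\tau n\log\E w_n^2\to\Lambda_k(2),\qquad
\limsup\frac\tau n\log\E w_n^p\le\Lambda_k(p)\quad(1\le p\le3).
\]
\end{proposition}

We also use two published inequalities for centred variables $X_1,\dots,X_m$.
\begin{itemize}
\item Suppose that they have a dependency graph of degree at most $D$, that their sum has variance one, and that $\|X_x\|_p\le\vartheta$ for some $p\in(2,3]$. Then the Kolmogorov distance from their sum to $\normal(0,1)$ is at most $75D^{5(p-1)}m\vartheta^p$ \cite[Theorem 2.7]{CS}.
\item If they are independent and $1\le p\le2$, then $\E|\sum X_x|^p\le2\sum\E|X_x|^p$ \cite{BE}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By passing to subsequences, we may assume that $t_m\to t\in[0,\infty]$. Since $\Delta_n^N$ is bounded,
\begin{equation}\label{eq:trivial}
\sigma_n^2/N\to\infty\quad\Longrightarrow\quad\sqrt N\Delta_n^N/\sigma_n\to0.
\end{equation}

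Suppose for now that $t<\infty$. Then $M$ and $n$ are both $m^{o(1)}$. We have $\sqrt NS_n(h)=\sum_xX_x$, where
\[
X_x=\sum_{\langle i\rangle=x}\big(\mu_n^i(h)-\pi_n(h)\big),\qquad \E X_x=0,\qquad\|X_x\|_p\le2M\|h\|\,\|w_n\|_p.
\]
Put $A_p=m^{1/p}\|w_n\|_p$. The first inequality above and Proposition \ref{prop:moments}(i) give
\begin{equation}\label{eq:up}
\sup_x|\P(S_n(\cphi)\le x\sigma_n)-\Phi(x)|\le m^{o(1)}(A_p/A_2)^p,\qquad2<p\le3.
\end{equation}
Colour the dependency graph with $2n+1$ colours, and apply the second inequality to each colour class. For $1\le p\le2$ this gives
\begin{equation}\label{eq:down}
\frac{\|S_n(\cphi)\|_p}{\sigma_n}\le m^{o(1)}\frac{A_p}{A_2},\qquad
\frac{\|S_n(\one)\|_p}{\sqrt N}\le m^{o(1)}\frac{A_p}m.
\end{equation}

(a) By Proposition \ref{prop:moments}(ii), we can choose $t_->0$ so that $t<t_-$ implies $1\le\|w_n\|_2\le\|w_n\|_3\le m^{1/12+o(1)}$. Then $A_3/A_2$ and $A_2/m$ are both at most $m^{-1/12+o(1)}$. So \eqref{eq:below} follows from \eqref{eq:ratio}, \eqref{eq:up}, \eqref{eq:down} and Slutsky's theorem. If $t_+$ is large enough and $t_+<t\le\infty$, then Proposition \ref{prop:moments}(i)--(ii) gives $\sigma_n^2/N\to\infty$, and \eqref{eq:trivial} applies.

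(b) We drop the subscript $k$. As $\E w_n=1$, H\"older's inequality gives $\E w_n^p\ge(\E w_n^2)^{p-1}$ for $p>2$. Applying Proposition \ref{prop:moments}(iii) along any admissible sequence, we get $\Lambda(p)\ge(p-1)\Lambda(2)$ for $2<p\le3$. Hence $\Lambda'(2)\ge\Lambda(2)$, and so
\begin{equation}\label{eq:Hpos}
H\ge\Lambda(2)>0.
\end{equation}

The case $t=0$ is covered by (a), so let $t>0$. Then $n/\tau\to\infty$. If $t\Lambda(2)>1$, Proposition \ref{prop:moments} gives $\sigma_n^2/N\to\infty$. In this case $tH>1$, and \eqref{eq:trivial} gives the required conclusion.

It remains to consider $t\Lambda(2)\le1$. Put $e(p)=(1+t\Lambda(p))/p$. Then
\[
A_p\le m^{e(p)+o(1)},\qquad A_2=m^{e(2)+o(1)},\qquad e'(2)=\frac{tH-1}4.
\]
If $tH<1$, choose $p\in(2,3]$ with $e(p)<e(2)$. By \eqref{eq:up}, $S_n(\cphi)/\sigma_n$ is asymptotically standard normal. By \eqref{eq:Hpos} we have $e(2)<1$, so \eqref{eq:down} with exponent $2$ shows that the denominator in \eqref{eq:ratio} tends to one in probability. This proves \eqref{eq:below}.

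If $tH>1$, choose $p\in(1,2)$ with $e(p)<e(2)\le1$. Both right sides in \eqref{eq:down} then tend to zero, and \eqref{eq:ratio} gives \eqref{eq:above}.
\end{proof}

\section{A closer look at the weights}\label{sec:moments}

This section proves Proposition \ref{prop:moments}. Particles are indexed by $\Z$, and we put $q=\theta/M$ and $\omega=q(1-q)=\tau/M^2$. A chain with transition matrix \eqref{eq:lepf} advances by one group with probability $q$, and otherwise stays in its group. Consequently
\begin{equation}\label{eq:power}
(\alpha^r)^{ij}=M^{-1}\,\P\big(\Bin(r-1,q)=\langle j-\theta\rangle-\langle i\rangle\big),\qquad r\ge1.
\end{equation}

\subsection{The weights as a directed polymer}

Define
\[
u_n^i=\nu_n^i(\psi_n),\qquad\xi_n^i=\frac{\psi_n(\zeta_n^i)}{\eta_n^i(\psi_n)}-1.
\]
The variable $u_n^i$ is $\F_{n-1}$-measurable and constant on groups, and $\kappa^{-1}\le u_n^i/w_n^i\le\kappa$. It therefore suffices to study $a_n(p)=\|u_n^i\|_p$, which does not depend on $i$.

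Given $\F_{n-1}$, the $\xi_n^i$ are independent, centred and bounded by $C$. The identity $\bQ_{n+1}\psi_{n+1}=\psi_n$ gives
\begin{equation}\label{eq:polymer}
u_0^i=1,\qquad u_{n+1}^i=\sum_j\alpha^{ij}u_n^j(1+\xi_n^j).
\end{equation}
This is the recursion for the partition function of a directed polymer, except that the law of the environment $\xi_n$ depends on the past. Iterating \eqref{eq:polymer}, and likewise the definition of $\nu_n^i$, we obtain
\begin{align}
u_{s+r}^i&=(\alpha^ru_s)^i+\sum_{l<r}\sum_j(\alpha^{r-l})^{ij}u_{s+l}^j\xi_{s+l}^j,\label{eq:mildu}\\
\nu_{s+r}^i(h)&=\sum_j(\alpha^r)^{ij}\nu_s^j(\bQ_{s,s+r}h)\notag\\
&\qquad+\sum_{l<r}\sum_j(\alpha^{r-l})^{ij}(\mu_{s+l}^j-\nu_{s+l}^j)(\bQ_{s+l,s+r}h).\label{eq:mildnu}
\end{align}
Ordered first by $l$ and then by $j$, both double sums are finite sums of martingale differences.

\subsection{The second moment}

Let $U_n^x$ be the common value of $u_n^i$ in group $x$. By \eqref{eq:polymer},
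\[
\E[U_n^0\mid\F_{n-r-1}]=\sum_x\P(\Bin(r,q)=x)\,U_{n-r}^x.
\]
Square, take expectations and discard the cross terms, which are non-negative. The squared binomial probabilities sum to at least $1/(r+1)$, so
\begin{equation}\label{eq:slow}
a_{n-r}(2)^2\le(r+1)\,a_n(2)^2.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:moments}(i)]
By \eqref{eq:V} and \eqref{eq:ratio},
\[
\sigma_n^2=\sum_{l=0}^n\E\big[(w_l^i)^2\Var_{\eta_l^i}(\bQ_{l,n}\cphi)\big].
\]
The upper bound follows from \eqref{eq:forget} and \eqref{eq:slow}. For the lower bound, keep the term $l=n$ and apply \eqref{eq:varcomp} with $\eta'=\pi_1$.
\end{proof}

The effective noise variance in \eqref{eq:polymer} is $\hat c_n=\E[(u_n^i\xi_n^i)^2]/a_n(2)^2$.

\begin{lemma}\label{lem:chat}
We have $c_n/C\le\hat c_n\le C$ and $|\hat c_n-c_n|\le CM^{-1/2}$.
\end{lemma}

\begin{proof}
We suppress the indices $n$ and $i$. Since $u\xi=w(\psi(\zeta)-\eta(\psi))$, we have $\E(u\xi)^2=\E[w^2\Var_\eta(\psi)]$. The first claim follows from \eqref{eq:varcomp}, and from $\eta=\pi_0$ when $n=0$.

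Let $\pi_n(h)=0$ and $\|h\|\le C$. In \eqref{eq:mildnu} with $s=0$ and $r=n$, the first term vanishes. Using $\sum_j((\alpha^r)^{ij})^2\le1/M$, \eqref{eq:forget} and \eqref{eq:slow}, we get
\[
\|\nu(h)\|_2^2\le\frac CM\sum_{r=1}^n\rho^{2r}a_{n-r}(2)^2\le\frac CM\,a_n(2)^2.
\]
Apply this to $h_1=\psi-1$ and $h_2=h_1^2-c_n$. The second claim then follows from the identities
\[
w^2\Var_\eta(\psi)=c_nw^2+w\,\nu(h_2)-\nu(h_1)^2,\qquad w=u-\nu(h_1).\qedhere
\]
\end{proof}

The next bound is of Donsker--Varadhan type. It involves the $\hat c_l$ only through their sum, so it needs no homogeneity in time.

\begin{lemma}\label{lem:lower}
For every $y>0$,
\[
\log a_n(2)^2\ge n\log\big(1-2\omega(1-\sech y)\big)+\frac{\tanh y}{M+C}\sum_{l<n}\hat c_l.
\]
\end{lemma}

\begin{proof}
Let $R_n(x)=\E[U_n^0U_n^x]$. Let $P$ be the symmetric kernel on $\Z$ with $P(x,x\pm1)=\omega$ and $P(x,x)=1-2\omega\ge1/2$. Different groups use disjoint sets of particles in \eqref{eq:polymer}, so
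\[
R_{n+1}(x)=PR_n(x)+\ind[x=0]\,\frac{\hat c_n}M\,R_n(0)=\sum_{x'}P(x,x')J_n(x,x')R_n(x').
\]
Here $J_n(0,0)=1+\hat c_n/(M(1-2\omega))$, and $J_n=1$ elsewhere. Also $1\le R_n(x)\le R_n(0)$.

Take $\chi(x)=(\tanh y)^{1/2}e^{-y|x|}$. Then $\sum_x\chi(x)^2=1$ and
\[
\beta:=\sum_x\chi(x)P\chi(x)=1-2\omega(1-\sech y).
\]
The law $\varpi(x,x')=\chi(x)P(x,x')\chi(x')/\beta$ is symmetric, with marginal $\varpi(x)=\chi(x)P\chi(x)/\beta$. Jensen's inequality gives
\[
\log R_{n+1}(x)\ge\log P\chi(x)+\sum_{x'}\frac{\varpi(x,x')}{\varpi(x)}\log\frac{J_n(x,x')R_n(x')}{\chi(x')}.
\]
Average over $\varpi$, and write $L_n=\sum_x\varpi(x)\log R_n(x)$. We obtain
\[
L_{n+1}\ge L_n+\sum_x\varpi(x)\log\frac{P\chi(x)}{\chi(x)}+\varpi(0,0)\log J_n(0,0).
\]
The middle sum is $\log\beta$ plus the relative entropy of $\varpi$ with respect to $\chi^2$, so it is at least $\log\beta$. Since $\varpi(0,0)\ge(1-2\omega)\tanh y$ and $\log(1+x)\ge x/(1+x)$, the last term is at least $\hat c_n\tanh y/(M+2\hat c_n)$. To finish, sum over time and use $L_0=0$ and $L_n\le\log R_n(0)$.
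\end{proof}

\begin{proof}[Proof of the lower bounds in Proposition \ref{prop:moments}(ii)--(iii)]
For (ii), take $y=y_0M/\tau$ with $0<y_0\le1/2$. Then $y\le1$, $\tanh y\ge y/2$, and $2\omega(1-\sech y)\le\omega y^2=y_0^2/\tau\le1/4$. Lemmas \ref{lem:chat} and \ref{lem:lower} give
\[
\log a_n(2)^2\ge-\frac{2y_0^2n}\tau+\frac{y_0}{C\tau}\sum_{l<n}c_l.
\]
As $\sum_{l<n}c_l\ge cn/2-C$, a small enough $y_0$ gives the claim.

For (iii), put $\ell=\tau/M$, so that $\ell\to k$ and $\tau\omega=\ell^2$. Choose $y$ with $\sinh y=c/(2\ell)$. By Lemma \ref{lem:chat}, $n^{-1}\sum_{l<n}\hat c_l\to c$. Both $\ell^2(1-\sech y)$ and $\ell\tanh y$ are bounded, and $\tau\to\infty$. Lemma \ref{lem:lower} therefore yields
\begin{align*}
\frac\tau n\log a_n(2)^2&\ge-2\ell^2(1-\sech y)+c\ell\tanh y-o(1)\\
&=\ell\big(\sqrt{c^2+4\ell^2}-2\ell\big)-o(1).
\end{align*}
The right side tends to $\Lambda_k(2)$, whether $k$ is finite or infinite.
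\end{proof}

\subsection{Comparison with an independent environment}

Let $F_n^j$ and $F_n$ be the distribution functions of $\psi_n$ under $\eta_n^j$ and $\pi_n$. Using additional independent randomisation, which we include in the filtration, we can write
\[
\psi_n(\zeta_n^j)=(F_n^j)^{-1}(\upsilon_n^j),
\]
where the $\upsilon_n^j$ are independent and uniform given $\F_{n-1}$. Put $\tilde\xi_n^j=F_n^{-1}(\upsilon_n^j)-1$. These variables are independent, centred and bounded by $C$. They exceed $-1$ and have variance $c_n$, and $\tilde\xi_n$ is independent of $\F_{n-1}$.

Fix a starting time $s$. Let $\tilde u_{s+r}$ solve \eqref{eq:polymer} with $\tilde\xi$ in place of $\xi$, starting from $\tilde u_s=u_s$. The profile $u_s$ may be very uneven, so we measure errors against a smoothed version of it. Define
\[
b_r=(M^2+r\tau)^{1/2},\qquad K_r^{ij}=\frac{b_r}{(b_r+|j-i-r\theta|)^2},\qquad\beta_{r,l}=\frac1{b_{r-l}}+\frac1{b_l}.
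\]
The following facts are proved in the Appendix.

\begin{lemma}\label{lem:kernel}
\emph{(i)} We have $(\alpha^r)^{ij}\le CK_r^{ij}$ for $r\ge1$. For $r\ge0$, $\sum_jK_r^{ij}\le C$ and $\sum_j(K_r^{ij})^2\le C/b_r$.

\emph{(ii)} For bounded $u\ge0$ and $0\le l<r$,
\[
\sum_j\big((\alpha^{r-l})^{ij}\big)^2\big((K_lu)^j\big)^2\le C\beta_{r,l}\big((K_ru)^i\big)^2.
\]

\emph{(iii)} We have $\beta_{r,l}\le2/M$ and $\sum_{l<r}\beta_{r,l}\le C\sqrt{r/\tau}$. If $0\le x_r\le A+C_0\sum_{l<r}\beta_{r,l}x_l$ for $0\le r\le r_0$, then $x_r\le2A\exp(16\pi C_0^2r/\tau)$ for these $r$.
\end{lemma}

Write $z_r=K_ru_s$ and $\|Y\|_{4,s}=\E[Y^4\mid\F_{s-1}]^{1/4}$. Below, $T$ is a positive integer and $C_T$ is a constant that may also depend on $T$.

\begin{lemma}\label{lem:compare}
For all $s$, $r$ and $i$,
\begin{equation}\label{eq:apriori}
\|u_{s+r}^i\|_{4,s}\le Ce^{Cr/\tau}z_r^i.
\end{equation}
If $r\le T\tau$, then
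\begin{equation}\label{eq:close}
\|u_{s+r}^i-\tilde u_{s+r}^i\|_{4,s}\le C_TM^{-1/8}z_r^i.
\end{equation}
\end{lemma}

\begin{proof}
For martingale differences $d_j$, the Burkholder and Minkowski inequalities give
\begin{equation}\label{eq:burk}
\Big\|\sum_jd_j\Big\|_{4,s}^2\le C\sum_j\|d_j\|_{4,s}^2.
\end{equation}
Because $u_s$ is constant on groups, $u_s\le4z_0$. Together with Lemma \ref{lem:kernel}(i), this gives $\alpha^ru_s\le Cz_r$ for all $r\ge0$.

Let $x_r=\sup_i\|u_{s+r}^i\|_{4,s}^2/(z_r^i)^2$. By \eqref{eq:mildu}, \eqref{eq:burk} and Lemma \ref{lem:kernel}(ii), $x_r\le C+C\sum_{l<r}\beta_{r,l}x_l$. Lemma \ref{lem:kernel}(iii) gives \eqref{eq:apriori}.

Now let $r\le T\tau$, and let $h$ satisfy $\pi_{s+r}(h)=0$ and $\|h\|\le1$. By \eqref{eq:forget}, the first term of \eqref{eq:mildnu} is at most $C\rho^rz_r^i$ in absolute value. By \eqref{eq:burk}, \eqref{eq:apriori} and Lemma \ref{lem:kernel}(ii), the squared norm of the second term is at most $C_T\sum_{l<r}\rho^{2(r-l)}\beta_{r,l}(z_r^i)^2$. As $\beta_{r,l}\le2/M$,
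\begin{equation}\label{eq:local}
\|\nu_{s+r}^i(h)\|_{4,s}\le C_T(\rho^r+M^{-1/2})z_r^i.
\end{equation}

We use this to compare the two environments. Put $n=s+r$, suppress the indices $n$ and $i$, and let $h_y=\ind[\psi\le y]-\pi_n(\psi\le y)$. The quantile coupling satisfies
\[
|\eta(\psi)-1|\le\E\big[|\psi(\zeta)-1-\tilde\xi|\bigm|\F_{n-1}\big]=\int_0^\kappa|\eta(h_y)|\,dy.
\]
Since $\xi-\tilde\xi=(\psi(\zeta)-1-\tilde\xi)+\psi(\zeta)(1/\eta(\psi)-1)$, the conditional mean of $|\xi-\tilde\xi|$ is at most twice this integral. Both environments are bounded and $u\le\kappa w$. So H\"older's inequality, \eqref{eq:apriori} and \eqref{eq:local} give
\begin{equation}\label{eq:noise}
\|u(\xi-\tilde\xi)\|_{4,s}^4\le C\int_0^\kappa\E\big[w^3|\nu(h_y)|\bigm|\F_{s-1}\big]dy\le C_T(\rho^r+M^{-1/2})(z_r^i)^4.
\end{equation}

Finally, subtract from \eqref{eq:mildu} the same equation for $\tilde u$, and use
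\[
u\xi-\tilde u\tilde\xi=(u-\tilde u)\tilde\xi+u(\xi-\tilde\xi).
\]
Let $\tilde x_r=\sup_i\|u_{s+r}^i-\tilde u_{s+r}^i\|_{4,s}^2/(z_r^i)^2$. By \eqref{eq:burk}, \eqref{eq:noise} and Lemma \ref{lem:kernel},
\[
\tilde x_r\le C\sum_{l<r}\beta_{r,l}\tilde x_l+C_T\sum_{l<r}\beta_{r,l}(\rho^{l/2}+M^{-1/4})\le C\sum_{l<r}\beta_{r,l}\tilde x_l+C_TM^{-1/4}.
\]
Lemma \ref{lem:kernel}(iii) now gives \eqref{eq:close}.
\end{proof}

For $1\le p\le4$, Minkowski's inequality gives $\|z_r^i\|_p\le Ca_s(p)$. Hence \eqref{eq:apriori} implies
\begin{equation}\label{eq:crude}
a_{s+r}(p)\le Ce^{Cr/\tau}a_s(p).
\end{equation}
Taking $s=0$ and $p=4$ completes the proof of Proposition \ref{prop:moments}(ii).

By linearity, $\tilde u_{s+T\tau}^i=\sum_jZ_s^{ij}u_s^j$, where the coefficients $Z_s^{ij}\ge0$ are independent of $\F_{s-1}$. Their sum $Z_s=\sum_jZ_s^{ij}$ is the partition function started from the constant profile $1$. The proof of \eqref{eq:apriori} applies to it and gives $\|Z_s\|_4\le C_T$. Minkowski's inequality, applied conditionally on the coefficients, gives $\|\tilde u_{s+T\tau}^i\|_p\le\|Z_s\|_p\,a_s(p)$. Combining this with \eqref{eq:close}, we get
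\begin{equation}\label{eq:window}
a_{s+T\tau}(p)\le\big(\|Z_s\|_p+C_TM^{-1/8}\big)a_s(p),\qquad1\le p\le4.
\end{equation}

\subsection{Limiting polymers and the upper bound}

For $k=\infty$, let $\mathcal Z_T=Z(T,0)$, where $Z$ solves the stochastic heat equation
\[
\partial_tZ=\tfrac12\partial_x^2Z+\sqrt c\,Z\,\dot{\mathcal W},\qquad Z(0,\cdot)=1,
\]
and $\dot{\mathcal W}$ is space-time white noise. For $k<\infty$, let $\mathcal Z_T=Z(kT,0)$, where
\[
dZ(t,x)=k\big(Z(t,x+1)-Z(t,x)\big)dt+\sqrt c\,Z(t,x)\,dB_x(t),\qquad Z(0,\cdot)=1,
\]
and $(B_x)_{x\in\Z}$ are independent Brownian motions. This is the O'Connell--Yor polymer \cite{OY}. We measure the irregularity of the observations in the window starting at $s$ by
\[
D_s=\frac1\tau\max_{r\le T\tau}\Big|\sum_{l=s}^{s+r-1}(c_l-c)\Big|.
\]
The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:limit}
Fix $T$. Along any sequence of triples $(M,\theta,s)$ with $M\to\infty$, $\min(\theta,M-\theta)\to k$ and $D_s\to0$, the variable $Z_s$ converges in law to $\mathcal Z_T$.
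\end{lemma}

\begin{lemma}\label{lem:lyap}
For $p\ge1$, $\limsup_{T\to\infty}T^{-1}\log\E\mathcal Z_T^p\le\Lambda_k(p)$.
\end{lemma}

\begin{proof}
Let $k=\infty$. For $c=1$ and constant initial data, Ghosal and Lin \cite[Corollary 1.4]{GL}, building on Das and Tsai \cite{DT}, proved that
\[
t^{-1}\log\E Z(t,0)^p\to(p^3-p)/24\qquad\text{for every }p>0.
\]
By scaling, changing $c$ from $1$ to a general value multiplies time by $c^2$. This gives the claim.

Let $k<\infty$. The exponents of the point-to-point polymer were found by Janjigian \cite{Jan}, and we need only the following upper bound. By the Feynman--Kac formula and Brownian scaling, $Z(t,0)$ has the law of
\begin{gather*}
e^{-kt-ct/2}\sum_{x\ge0}(k/c)^xO_x(ct),\\
O_x(t)=\int_{0<s_1<\dots<s_x<t}\exp\sum_{y=0}^x\big(B_y(s_{y+1})-B_y(s_y)\big)\,ds,
\end{gather*}
where $s_0=0$ and $s_{x+1}=t$. We use the Burke property of \cite{OY}, in the form given in \cite[(3.4), (3.8) and Theorem 3.3]{SV}. For every $\lambda>0$ and $x$, it provides independent $\mathrm{Gamma}(\lambda,1)$ variables $G_1,\dots,G_x$, independent of $O_x(t)$, and a standard Brownian motion $Y$, such that
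\[
O_x(t)\,G_1\cdots G_x\le e^{\lambda t-Y(t)}.
\]
(In the notation of \cite{SV}, take $n=x+1$ and $G_j=e^{-r_{j+1}(0)}$, and keep the term $j=1$ of their (3.4).) Taking $p$th moments,
\[
\E O_x(t)^p\le e^{t(p\lambda+p^2/2)}\big(\Gamma(\lambda)/\Gamma(\lambda+p)\big)^x.
\]
For $\lambda>\lambda_p$, Minkowski's inequality leads to a convergent geometric series, so
\[
\|Z(t,0)\|_p\le C(\lambda,p,k)\exp\big\{t\big[c(\lambda+(p-1)/2)-k\big]\big\}.
\]
Put $t=kT$, let $T\to\infty$, and then let $\lambda\downarrow\lambda_p$.
\end{proof}

\begin{proof}[Proof of the upper bound in Proposition \ref{prop:moments}(iii)]
Fix $p\in[1,3]$ and $\varepsilon>0$. By Lemma \ref{lem:lyap}, choose $T$ such that $\log\E\mathcal Z_T^p\le T(\Lambda_k(p)+\varepsilon)$. That lemma also shows that $\Lambda_k(p)\ge0$, since $\E\mathcal Z_T=1$.

As $\|Z_s\|_4\le C_T$, the convergence in Lemma \ref{lem:limit} extends to $p$th moments. So there is $d>0$ such that, for all late terms of the given sequence and all $s$ with $D_s\le d$,
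\begin{equation}\label{eq:good}
p\log\big(\|Z_s\|_p+C_TM^{-1/8}\big)\le T(\Lambda_k(p)+2\varepsilon).
\end{equation}
Otherwise a subsequence would contradict Lemma \ref{lem:limit}.

Split time into $J=\lfloor n/(T\tau)\rfloor$ windows of length $T\tau$ and a remainder. Let $e_s^L=|L^{-1}\sum_{l=s}^{s+L-1}c_l-c|$. Replacing $c_l$ by its moving average changes a sum over an interval by at most $CL$. Hence
\[
\frac1J\sum_{j<J}D_{jT\tau}\le\frac T{JT\tau}\sum_{s<JT\tau}e_s^L+\frac{CL}\tau.
\]
Let $J$ and $\tau$ tend to infinity, and then $L$. By Assumption \ref{ass:avg} the left side tends to zero, so only $o(J)$ windows have $D_s>d$.

Apply \eqref{eq:crude} to those windows and to the remainder. Apply \eqref{eq:window} and \eqref{eq:good} to all the others. Since $a_0(p)=1$,
\[
\log a_n(p)^p\le JT(\Lambda_k(p)+2\varepsilon)+o(J).
\]
Multiply by $\tau/n$, take the upper limit, and let $\varepsilon\downarrow0$.
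\end{proof}

\section{Interpretation and discussion}\label{sec:discussion}

\subsection{Choice of $M$ and $\theta$}

We keep the assumptions of Theorem \ref{thm:main} on the model and on $\varphi$. Proposition \ref{prop:moments} shows that $\sigma_n^2$ stays bounded if and only if $n/(\theta(M-\theta))$ does. The computations in \cite[Section 6.1]{HW} suggested that $M$ should be proportional to $n$, and that $\theta=M/2$ is the best exchange size. The first suggestion is correct for bounded $\theta$. The choice $\theta=\lfloor M/2\rfloor$ maximises $\tau$, and with it groups of size $\sqrt n$ already suffice.

The same gain appears in the lifetime of the CLT when $\log M=o(\log m)$. In the model of \cite[Section 5]{HW}, independent bootstrap filters have asymptotic variance proportional to $(1+c/M)^n$. By \eqref{eq:trivial}, their CLT cannot last beyond times of order $M\log m$. Exchanging half of each group extends it to order $M^2\log m$.

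When $k=\infty$, Theorem \ref{thm:main}(b) can be stated without reference to $c$. Since $\Lambda_\infty(2)/H_\infty=3/8$, for every $\varepsilon>0$ the CLT holds if $\sigma_n^2\le m^{3/8-\varepsilon}$ and fails if $\sigma_n^2\ge m^{3/8+\varepsilon}$. It thus fails long before the predicted error $\sigma_n/\sqrt N$ ceases to be small. Past the threshold, $\sigma_n^2$ is dominated by rare large weights, and it overstates the typical error by a diverging factor.

\subsection{Concluding remarks}

Theorem \ref{thm:main} does not describe the critical case $t_m\to1/H_k$. Above the threshold it excludes the normalisation by $\sigma_n$, but it does not identify a limit under any other; the results of \cite{BBM} suggest stable laws. For fixed $M$ it gives the order of the critical horizon but not the constant. Finally, the condition $\log M=o(\log m)$ is needed only in the proof of Theorem \ref{thm:main}, and not in Proposition \ref{prop:moments}. For larger groups we expect $\log(N/\tau)$ to replace $\log m$, but we have not proved this.

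\appendix

\section{Auxiliary proofs}

\begin{proof}[Proof of Lemma \ref{lem:layers}]
(i) Let $S_{(l)}$ be the sum of the generations up to $l$, with $S_{(-1)}=0$. Let $F_l(x)=\normal(x,v_{l+1}+\dots+v_n)(F)$. The derivatives of $F_l$ obey the same bounds as those of $F$. Given $\F_{l-1}$, Lindeberg's replacement of the $Y_l^i$ by normal variables gives
\[
\big|\E[F_l(S_{(l)})\mid\F_{l-1}]-\normal(S_{(l-1)},V_l)(F_l)\big|\le CbV_l\|F'''\|.
\]
Changing the variance from $V_l$ to $v_l$ costs at most $\frac12\|F''\||V_l-v_l|$, and $\normal(x,v_l)(F_l)=F_{l-1}(x)$. Take expectations and sum over $l$.

(ii) The event $\{V_n<v_n/2\}$ has probability at most $2D/v_n$. On its complement, the classical Berry--Esseen theorem and the mean value theorem give
\[
\Big|\P(S\le y\mid\F_{n-1})-\Phi\Big(\frac{y-S_{(n-1)}}{\sqrt{v_n}}\Big)\Big|\le\frac{Cb}{\sqrt{v_n}}+\frac{C|V_n-v_n|}{v_n}.
\]
Now apply (i) to $S_{(n-1)}$ with $F(x)=\Phi((y-x)/\sqrt{v_n})$. This function has $\|F''\|\le C/v_n$, $\|F'''\|\le Cv_n^{-3/2}$ and $\normal(0,v-v_n)(F)=\Phi(y/\sqrt v)$.
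\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
(i) Let $X\sim\Bin(r-1,q)$ and $\varsigma^2=1+\Var X$. Tilt the law of $X$ by $e^{\pm X/\varsigma}$. We have $\E e^{\pm(X-\E X)/\varsigma}\le e$. The tilted law is binomial with variance at least $e^{-1}\Var X$, so its atoms are at most $C/\varsigma$. Hence
\[
\P(X=x)\le C\varsigma^{-1}e^{-|x-\E X|/\varsigma}.
\]
For $x=\langle j-\theta\rangle-\langle i\rangle$, the number $M(x-\E X)$ is within $M$ of $j-i-r\theta$. Also $b_r/2\le M\varsigma\le b_r$. The first bound therefore follows from \eqref{eq:power}. The other two follow by comparing the sums with integrals.

(ii) We use a ``3P'' inequality of the kind in \cite{BJ}. For $b,b'>0$ and real $x,x'$, keeping the fraction with the larger denominator shows that
\[
\min\Big(\frac b{(b+|x|)^2},\frac{b'}{(b'+|x'|)^2}\Big)\le\frac{4(b+b')}{(b+b'+|x+x'|)^2}.
\]
As $b_r\le b_{r-l}+b_l\le2b_r$, it follows that
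\[
K_{r-l}^{ij}K_l^{jj'}\le8K_r^{ij'}\big(K_{r-l}^{ij}+K_l^{jj'}\big).
\]
By translation invariance and (i), the $\ell^2$ norm in $j$ of the left side is at most $C\beta_{r,l}^{1/2}K_r^{ij'}$. Multiply by $u^{j'}$, sum over $j'$, and use Minkowski's inequality and (i).

(iii) The first two claims follow from $b_r\ge M$ and $b_r^2\ge(r+1)\tau$. For $L>0$, the rearrangement inequality gives
\[
\sum_{l<r}\beta_{r,l}e^{-L(r-l)/\tau}\le2\sum_{j\ge1}(j\tau)^{-1/2}e^{-Lj/\tau}\le2\sqrt{\pi/L}.
\]
With $L=16\pi C_0^2$ the right side is $1/(2C_0)$, and the last claim follows by induction on $r$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
We follow the method of \cite{AKQ}, allowing the variance of the environment to depend on time. Iterating \eqref{eq:mildu} for the independent environment gives, with $r_0=0$ and $j_0=i$,
\[
Z_s=1+\sum_{d\ge1}\ \sum_{0<r_1<\dots<r_d\le T\tau}\ \sum_{j_1,\dots,j_d}\ \prod_{a=1}^d(\alpha^{r_a-r_{a-1}})^{j_{a-1}j_a}\,\tilde\xi_{s+T\tau-r_a}^{j_a}.
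\]
Distinct monomials are orthogonal. For $r\le T\tau$ and $L\ge1$, Lemma \ref{lem:kernel}(i) gives
\[
\sum_j\big((\alpha^r)^{ij}\big)^2\le\frac C{\sqrt{r\tau}},\qquad
\sum_{j:\,|j-i-r\theta|>L\tau}\big((\alpha^r)^{ij}\big)^2\le\frac{C_T}{L^3\tau}.
\]
In particular, the term of order $d$ has variance at most $(C\sqrt T)^d/\Gamma(1+d/2)$.

Discard all monomials that have order $d>L$, or a time gap $r_a-r_{a-1}\le\tau/L$, or a displacement $|j_a-j_{a-1}-(r_a-r_{a-1})\theta|>L\tau$. By the bounds above, the resulting $L^2$ error tends to zero as $L\to\infty$, uniformly in $(M,\theta,s)$. The corresponding truncation of the chaos expansion of $\mathcal Z_T$ also converges in $L^2$. So we may fix $L$.

\emph{The case $k=\infty$.} Place $(r,j)$ at the point $(r/\tau,(j-i-r\theta)/\tau)$ of $(0,T]\times\R$. For the retained time gaps $r$, the quantity $r\omega$ is at least $\tau^2/(LM^2)$, which tends to infinity. By \eqref{eq:power} and the local limit theorem for the binomial law,
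\[
\tau(\alpha^r)^{jj'}-(2\pi t)^{-1/2}e^{-x^2/(2t)}\to0,\qquad t=\frac r\tau,\quad x=\frac{j'-j-r\theta}\tau,
\]
uniformly over the retained increments.

For a bounded rectangle $A$, let $\mathcal W_\tau(A)$ be $\tau^{-1}$ times the sum of the variables $\tilde\xi_{s+T\tau-r}^j$ placed in $A$. The summands are independent and of size $O(1/\tau)$. The variance tends to $c|A|$ because $D_s\to0$. Disjoint rectangles give independent sums, so Lindeberg's theorem shows that the $\mathcal W_\tau(A)$ converge jointly to $\sqrt c$ times white noise.

Each truncated limiting kernel is bounded, compactly supported and almost everywhere continuous, and it vanishes when two time variables are close. Approximate it in $L^2$ by a linear combination of indicators of products of rectangles with disjoint time ranges. For such a step function, the multilinear sum is a polynomial in the $\mathcal W_\tau(A)$. These polynomials converge in law, jointly over $d\le L$, to the corresponding multiple Wiener integrals. By orthogonality and $c_l\le C$, the squared $L^2$ error of the approximation is at most $C^d$ times a Riemann sum of the squared difference of the kernels. It can therefore be made arbitrarily small. Thus $Z_s$ converges in law to
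\[
1+\sum_{d\ge1}c^{d/2}\int_{0<t_1<\dots<t_d<T}\int_{\R^d}\prod_{a=1}^d\mathsf p_{t_a-t_{a-1}}(x_a-x_{a-1})\,\mathcal W(dt_a\,dx_a),
\]
where $\mathsf p$ is the heat kernel and $t_0=x_0=0$. After time reversal, this is the chaos expansion of $Z(T,0)$.

\emph{The case $k<\infty$.} Relabelling group $x$ at time $n$ as $-x-n$ interchanges $\theta$ and $M-\theta$, so we may assume that $\theta=k$. The indices $j$ with $\langle j-\theta\rangle\ne\langle j\rangle$ carry a fraction $k/M$ of each sum $\sum_j((\alpha^r)^{ij})^2$. We may therefore discard them too.

Place the remaining $(r,j)$ at the point $(r/M,\langle j\rangle-\langle i\rangle)$ of $(0,\infty)\times\Z$. The horizon $T\tau/M$ tends to $kT$. By \eqref{eq:power} and the Poisson limit theorem,
\[
M(\alpha^r)^{jj'}-e^{-kt}(kt)^x/x!\to0,\qquad t=r/M,\quad x=\langle j'\rangle-\langle j\rangle\ge0,
\]
uniformly over the retained increments, and the kernel vanishes for $x<0$. For $A=I\times\{x\}$ with $I$ an interval, normalise the sum of the $\tilde\xi$ placed in $A$ by $M^{-1}$. Its variance tends to $c|I|$, so these sums converge jointly to $\sqrt c$ times the increments of independent Brownian motions $B_x$. The same approximation by step functions gives the chaos expansion with the Poisson kernel in place of $\mathsf p$, which is that of $Z(kT,0)$.
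\end{proof}

\end{document}
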